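# BEATING A COIN IN PATTERN RECOGNITION AND LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that the best rule in a class of Vapnik–Chervonenkis dimension $V\ge2$ has error probability $L=(1-\gamma)/2$. About $V/\gamma^2$ observations are needed to come close to this rule. We ask by how much one can beat a coin toss with fewer. For the worst class, the margin is positive from $V+1$ observations on, and it decays as a power of order $V$ when the sample shrinks. In the upper part of the range we find the exact power: up to logarithmic factors, the margin is $\gamma^Vn^{(V-1)/2}$. For halfspaces of $\mathbb R^d$ it is $\gamma^dn^{(d-1)/2}$.

Weak learning  Minimax bounds  Vapnik–Chervonenkis dimension  Learning curves  Pattern recognition

## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the law of $X$. A rule $g_n$ built from the $n$ training pairs has error probability

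$$L_n=\mathbf P\{g_n(X)\ne Y\mid X_1,Y_1,\dots,X_n,Y_n\}.$$

It is compared with

$$L=\inf_{g\in\mathcal G}\mathbf P\{g(X)\ne Y\},$$

where $\mathcal G$ is a class of $\{-1,1\}$-valued functions of VC dimension $V\ge2$. Throughout, $0<L<1/2$ and $\gamma=1-2L$.

Devroye and Lugosi [1] showed that, for fixed $L$, every rule has

$$\sup_{(X,Y):\,L\text{ fixed}}\mathbf E(L_n-L)=\Omega\left(\sqrt{LV/n}\right).$$

Sharp constants for shattered sets, with $L$ unrestricted, were found by Kontorovich and Pinelis [2]. Mathiasen, Qian and Zhivotovskiy [3] recently matched the order of the lower bounds at every $L$.

The bound above, theorem 3 of reference 1, requires $n\ge(V-1)/(2L\gamma^2)$. As $L$ approaches $1/2$, this excludes a longer and longer initial part of the learning curve. There the known upper bounds on $\mathbf EL_n$ exceed $1/2$. Knowing $\mathbf EL_n-L$ up to a constant factor then does not even tell us whether the data are of any use. The quantity to study is the *gain* $1-2\mathbf EL_n$ over a coin toss, and its minimax value

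$$A_n(\mathcal G)=\sup_{g_n}\ \inf_{(X,Y):\,L=(1-\gamma)/2}(1-2\mathbf EL_n).$$

Put

$$t=\frac{n\gamma^2}{V-1},\qquad s=\min\{1,\max(t,\gamma)\}.$$

Thus $t$ is, roughly, the available fraction of the sample that would be needed for learning.

The usual hard distributions put equal masses and equal noise on shattered points. For $V\le n\le V/\gamma^2$, a majority vote at each point then gains about $\gamma\sqrt t$. This turns out to be far from the worst case. Theorems 1 and 3 show that for all $n>V$ and all $L$,

$$\gamma\,(cs)^{3V}\ \le\ \inf_{\mathcal G}A_n(\mathcal G)\ \le\ \gamma\,(es)^{(V-1)/2},$$

where $c>0$ is universal and the infimum is over classes of dimension $V$. So the VC dimension, which is a multiplicative factor in the usual bounds, here becomes an exponent.

In theorem 4 we prove that $(V-1)/2$ is the exact exponent as $L\to1/2$. For each $V$ there is an $a>0$ such that, for small $\gamma$ and $\gamma^{-2+a}\le n\le\gamma^{-2}$,

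$$\inf_{\mathcal G}A_n(\mathcal G)\ \text{ is of order }\ \gamma^Vn^{(V-1)/2},$$

up to a power of $\log(e/t)$. Theorem 5 gives the same conclusion for halfspaces, with $d$ in place of $V$. Hence, if $\gamma\to0$ and then $\alpha\to0$, a gain of $\alpha\gamma$ costs $\alpha^{2/(V-1)+o(1)}/\gamma^2$ observations in the worst class. On a shattered set the cost is of order $\alpha^2/\gamma^2$.

The closest earlier work concerns $L=0$. Goldman, Kearns and Schapire [4] and Helmbold and Warmuth [5] studied how many examples are needed to do slightly better than chance. Without noise, a constant multiple of $V$ examples already gives a constant gain, so the long range considered here does not arise. Rules that convert a small advantage of the class into a smaller advantage of their own are the starting point of agnostic boosting (see reference 6). We know of no earlier determination of their best possible gain below the learning threshold.

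Rules may depend on $L$, may be randomized, and need not select from $\mathcal G$. We write

$$\langle f\rangle=\mathbf E\{Yf(X)\},$$

and $\langle f\rangle_m$ for the corresponding average over $m$ observations. Thus $\gamma=\sup_{g\in\mathcal G}\langle g\rangle$. A rule may output a function $f$ with values in $[-1,1]$. This stands for the classifier $\operatorname{sign}(f-U)$, with $U$ uniform on $[-1,1]$, and has gain $\mathbf E\langle f\rangle$.

To avoid questions of measurability, we assume that $\mathcal G$ has a countable subclass such that every member of $\mathcal G$ is the pointwise limit of a sequence from it. Our rules use only that subclass, which has the same $L$. The letters $c,C$ denote positive constants that may change from line to line.

## *The case $n>V$*

We first collect four known facts about a class $\mathcal G$ of VC dimension $V$.

**(a)** On $k\ge V$ points, $\mathcal G$ induces at most $(ek/V)^V$ labelings [7]. Any $M$ members of $\mathcal G$ cut the space into at most $(M+1)^{2^{V+1}}$ cells, because the dual class has dimension below $2^{V+1}$ [8].

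**(b)** There is a universal $C_0\ge1$ with the following property [9]. Let $g^\circ\in\mathcal G$, $0<r\le1$ and $k\ge C_0(V/r)\log(e/r)$. With probability at least $1/2$, every $g\in\mathcal G$ that agrees with $g^\circ$ on $X_1,\dots,X_k$ has $\mu(g\ne g^\circ)\le r$.

**(c)** Say that $\mathcal G$ has *packing parameters* $(K,v)$, with $K\ge1$, if the following holds for every probability measure $\nu$ and every $0<r\le1$: a subfamily whose distinct members satisfy $\nu(g\ne g')>r$ has at most $(K/r)^v$ members. By Haussler's theorem [10], $\mathcal G$ has packing parameters $(30,V)$. Halfspaces of $\mathbb R^d$ have packing parameters $(K_d,d)$ for some $K_d$ (reference 11, section 5.3).

**(d)** Let $\mathcal H$ consist of differences $g-g'$ of members of $\mathcal G$, and of at most $M$ other functions bounded in absolute value by 2. If $\mu(h\ne0)\le r\le1$ for all $h\in\mathcal H$, then

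$$\mathbf E\sup_{h\in\mathcal H}|\langle h\rangle_m-\langle h\rangle|\le C\left(\sqrt{\frac{rH}m}+\frac Hm\right),\qquad H=V\log\frac er+\log(M+1).\tag{1}$$

This is corollary 5.1 of reference 12. It applies because, by (c), the $L_2$ covering numbers of $\mathcal H$ at radius $\varepsilon\le2$ are at most $(M+1)(22/\varepsilon)^{4V}$.

The limits on the gain rest on the second moment method of nonparametric testing [13].

**Lemma 1.** Fix $\mu$. Let $\theta$ be a random function with values in $[-1,1]$ such that the distribution with $\mathbf E\{Y\mid X\}=\theta(X)$ always has $L=(1-\gamma)/2$. Put

$$\Gamma=\mathbf E_\theta\Big\{\theta(X)\prod_{i=1}^n(1+Y_i\theta(X_i))\Big\},\qquad\rho=\int\theta\theta'\,d\mu,$$

where $\theta'$ is an independent copy of $\theta$. Let $\mathbf E_0$ denote expectation when the labels are independent fair signs. Then

$$A_n(\mathcal G)\le\mathbf E_0|\Gamma|\le\sqrt{\mathbf E\{\rho(1+\rho)^n\}}.$$

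*Proof.* The product in $\Gamma$ is the likelihood ratio of the training data with respect to fair labels. The gain of $g_n$, averaged over $\theta$, is therefore $\mathbf E_0\{g_n(X)\Gamma\}\le\mathbf E_0|\Gamma|$. By independence, $\mathbf E_0\Gamma^2=\mathbf E\{\rho(1+\rho)^n\}$. ∎

**Theorem 1.** For every $V\ge2$ there is a class $\mathcal G$ of VC dimension $V$ such that for all $n$ and $L$,

$$A_n(\mathcal G)\le\gamma\,(es)^{(V-1)/2}.$$

Equivalently, every rule satisfies

$$\sup_{(X,Y):\,L\text{ fixed}}\mathbf E(L_n-L)\ge\left(\tfrac12-L\right)\left(1-(es)^{(V-1)/2}\right).$$

For $n\ge V$ we also have $A_n(\mathcal G)\le2\gamma\,(en\gamma/V)^V$. These bounds hold even if the Bayes rule is known to belong to $\mathcal G$.

*Proof.* We use a large orthogonal family, as is done in lower bounds for statistical queries [14]. Place disjoint copies of the vector spaces $\mathbb F_q^{V+1}$, $q=2,4,8,\dots$, in $\mathbb R^d$. For nonzero $w\in\mathbb F_q^{V+1}$, let $g_w$ equal $1$ on the hyperplane $\{x\in\mathbb F_q^{V+1}:w\cdot x=0\}$ and $-1$ everywhere else. Let $\mathcal G$ consist of all these functions.

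A shattered set lies in one hyperplane. It is linearly independent, since each of its points is missed by a hyperplane containing the others. So it has at most $V$ points. The first $V$ unit vectors are shattered, and hence the dimension is $V$.

Fix $q\le2/\gamma$. Let $\mu$ be uniform on $\mathbb F_q^{V+1}$, let $w$ be uniform on the nonzero vectors, and set

$$\theta_w(x)=\frac{\gamma q}2\,\psi(w\cdot x),\qquad\psi(z)=\begin{cases}1&\text{if }z=0,\\-1/(q-1)&\text{otherwise.}\end{cases}$$

For uniform $z$, the means of $\psi$, $|\psi|$ and $\psi^2$ are $0$, $2/q$ and $1/(q-1)$. Hence $g_w$ is the Bayes rule and $\langle g_w\rangle=\int|\theta_w|\,d\mu=\gamma$. In particular $A_n(\mathcal G)\le\gamma$, so for the first bound we may assume $t\le1$.

If $w$ and $w'$ are not proportional, then $w\cdot X$ and $w'\cdot X$ are independent, and $\rho=0$. They are proportional with probability at most $q^{-V}$, and in that case

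$$\rho=\frac{\gamma^2q^2}{4(q-1)}\le\frac{\gamma^2q}2.$$

Lemma 1 gives

$$A_n(\mathcal G)\le\gamma\,q^{-(V-1)/2}e^{n\gamma^2q/4}.$$

Take for $q$ the power of two in $(1/s,2/s]$. This is allowed because $\gamma\le s\le1$. Since $n\gamma^2\le s(V-1)$, the first bound follows.

For the last bound, write $X_0=X$ and $p=q^{-V-1}$. For nonempty $I\subseteq\{0,\dots,n\}$ define

$$T_I=p\sum_{w\in\mathbb F_q^{V+1}}\ \prod_{i\in I}\psi(w\cdot X_i).$$

The function $\psi$ is the average of the nontrivial additive characters of $\mathbb F_q$. The sum over $w$ of a product of characters is $0$ or $1/p$, so $T_I\ge0$. Only $w=0$ contributes to the mean, so $\mathbf ET_I=p$.

The average of the same product over nonzero $w$ is $(T_I-p)/(1-p)$, whose absolute mean is at most $2p/(1-p)$. Expanding the product in $\Gamma$, we obtain

$$\mathbf E_0|\Gamma|\le\frac{2p}{1-p}\cdot\frac{\gamma q}2\left(1+\frac{\gamma q}2\right)^n\le2\gamma q^{-V}e^{n\gamma q/2}.$$

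Let $z=n\gamma/V\ge\gamma$. If $z\le1$, take $q\in(1/z,2/z]$. If $z>1$, the claim follows from $A_n(\mathcal G)\le\gamma$. ∎

We next construct rules. With very few observations one cannot approximate the best member of $\mathcal G$, or even find a fine cover of the class. One might guess a compression set, but the general schemes of Moran and Yehudayoff [15] have size exponential in $V$. We use instead the polynomial identity behind the algebraic proof of Sauer's lemma (see Smolensky [16]).

**Theorem 2.** Let $\mathcal G$ have VC dimension $V$. There is a rule based on $V+1$ observations, not depending on $L$, whose gain is at least $(\gamma/2)^{2V+2}$.

*Proof.* For $\mathbf x=(x_0,\dots,x_V)$, let $(a_0(\mathbf x),\dots,a_V(\mathbf x))$ be the lexicographically first sign pattern that $\mathcal G$ does not induce on $\mathbf x$. Every $g\in\mathcal G$ satisfies $\prod_i(g(x_i)+a_i(\mathbf x))=0$. With $a_T=\prod_{i\in T}a_i$, this reads

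$$\prod_{i=0}^Vg(x_i)=-\sum_{\emptyset\ne T\subseteq\{0,\dots,V\}}a_T(\mathbf x)\prod_{i\notin T}g(x_i).\tag{2}$$

For a list $Z$ of $V$ points, let $h_{T,Z}(x)$ be the value of $a_T$ at the list obtained by inserting $x$ into $Z$ at position $\min T$.

Evaluate (2) at $V+1$ independent observations, multiply by the product of their labels, and take expectations. In the term indexed by $T$, condition on all observations except the one at position $\min T$. The factors involving $g$ and the other labels are then fixed signs. It follows that, with $Z=(X_1,\dots,X_V)$,

$$|\langle g\rangle|^{V+1}\le\sum_{T\ne\emptyset}\mathbf E|\langle h_{T,Z}\rangle|.$$

Choose a nonempty $T$ uniformly at random and put $h=h_{T,Z}$. Taking the supremum over $g$ gives $\mathbf E|\langle h\rangle|\ge(\gamma/2)^{V+1}$. The rule

$$x\mapsto Y_{V+1}\,h(X_{V+1})\,h(x)$$

has gain $\mathbf E\langle h\rangle^2\ge(\gamma/2)^{2V+2}$. ∎

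For larger samples we shall choose at random among several rules, most of which gain almost nothing. It is then essential that none of them lose. Truncating a linear rule may make its gain negative. We therefore keep the rule bounded by stopping it early.

**Lemma 2.** Let $\phi$ be a vector-valued function with at most $N$ values and with $\|\phi(x)\|^2\le D$ for all $x$. Put $\Lambda=\log(4N)$ and let $m\ge D\Lambda$. There is a rule based on $m$ observations whose gain is nonnegative for every distribution. If moreover

$$\mathbf E(u\cdot\phi(X))^2\le2\|u\|^2\quad\text{for all }u,\tag{3}$$

then, with $b=\mathbf E\{Y\phi(X)\}$, its gain is at least

$$\frac1{32}\min\left\{\frac{\|b\|}{\sqrt D},\ \|b\|^2\sqrt{\frac m{D\Lambda}}\right\}.$$

*Proof.* Put

$$F_k(x)=\phi(x)\cdot\sum_{i\le k}Y_i\phi(X_i),\qquad B=8\sqrt{mD\Lambda},$$

and note that $D\le B\le8m$. Let $\tau$ be the first $k\le m$ with $\sup_x|F_k(x)|>B$, and let $\tau=m$ if there is none. Each step changes $F_k(x)$ by at most $D$, so $f=F_\tau/(2B)$ takes values in $[-1,1]$. By Wald's identity,

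$$\mathbf E\langle f\rangle=\frac1{2B}\,\mathbf E\sum_{i\le\tau}b\cdot Y_i\phi(X_i)=\frac{\|b\|^2\,\mathbf E\tau}{2B}\ge0.$$

Now assume (3). For fixed $x$, the centered increments of $F_k(x)$ are bounded by $2D$ and have variance at most $2D$. The maximal form of Bernstein's inequality gives

$$\mathbf P\Big\{\max_{k\le m}|F_k(x)-k\,\phi(x)\cdot b|>B/2\Big\}\le2\exp\left(-\frac{16mD\Lambda}{4mD+2DB/3}\right)\le2e^{-\Lambda}=\frac1{2N}.$$

So with probability at least $1/2$ we have $\sup_x|F_k(x)|\le B/2+k\sqrt D\,\|b\|$ for all $k\le m$. On this event,

$$\tau\ge\min\left\{m,\ \frac B{2\sqrt D\,\|b\|}\right\}.$$

Substituting into the expression for $\mathbf E\langle f\rangle$ proves the lemma. ∎

As a special case, let $h$ take at most five values, all in $[-1,1]$, and let $m\ge3$. With $\phi=h$ and $D=1$, lemma 2 gives a rule whose gain, for every distribution, is at least

$$\tfrac1{56}\min\left\{|\langle h\rangle|,\ \langle h\rangle^2\sqrt m\right\}.\tag{4}$$

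**Theorem 3.** There is a universal $c>0$ such that for every class $\mathcal G$ of VC dimension $V\ge2$, every $n>V$ and every $L$,

$$A_n(\mathcal G)\ge\gamma\,(cs)^{3V}.$$

*Proof.* Put

$$\ell=\log(e/s),\qquad r=c_0s/\ell,\qquad k=\lceil C_0(V/r)\log(e/r)\rceil,$$

where $c_0$ is a small universal constant. Then $k\le CV\ell^2/s$. Also $r\log(e/r)\le c_1s$, where $c_1=c_0(2+\log(1/c_0))$ tends to zero with $c_0$. Note that either $s=\gamma$ or $s\le t$.

*Case A: $s=\gamma$ or $n<3k$.* If $s\ne\gamma$, then $\gamma^2\ge s(V-1)/n\ge cs^2/\ell^2$. So $\gamma\ge cs/\ell$ in either event. We have $2V+1\le5V/2$ and $\ell^{5/2}\le Cs^{-1/2}$. Theorem 2 therefore yields

$$A_n(\mathcal G)\ge\gamma\,(cs/\ell)^{5V/2}\ge\gamma\,(cs)^{3V}.$$

*Case B: $s\le t$ and $n\ge3k$.* Split the data into three blocks of size $m=\lfloor n/3\rfloor$. Choose uniformly one of the labelings that $\mathcal G$ induces on $X_1,\dots,X_k$. Among the members of $\mathcal G$ with this labeling, let $\hat g$ maximize $\langle g\rangle_m$ on the second block. Use the third block for the rule in (4), with $h=\hat g$.

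Fix $g^\circ\in\mathcal G$ with $\langle g^\circ\rangle\ge3\gamma/4$. Apply (1) to $\mathcal H=\{g-g^\circ:\mu(g\ne g^\circ)\le r\}$. Here $H=V\log(e/r)\le rm$, so the right side of (1) is at most

$$C\sqrt{rH/m}\le C\sqrt{c_1tV/n}\le C\sqrt{c_1}\,\gamma.$$

Choose $c_0$ so that this is at most $\gamma/8$. Then the supremum in (1) is at most $\gamma/4$ with probability at least $1/2$.

Independently, the event in (b) has probability at least $1/2$. Given the data, the chosen labeling is that of $g^\circ$ with probability at least $(ek/V)^{-V}$. When all three events occur, $\langle\hat g\rangle\ge\gamma/2$. The conditional gain is nonnegative otherwise, and $\gamma\sqrt m\ge c\sqrt s$. So (4) gives

$$A_n(\mathcal G)\ge c\gamma\sqrt s\,(cs/\ell^2)^V\ge\gamma\,(cs)^{3V}.\qquad∎$$

## *The case $L\to1/2$*

The rule in case B bets on one of about $t^{-V}$ candidates, and its gain is divided by their number. We now use all candidates at once, through their linear span, and lose only the square root of their number. To get the exact exponent we apply this idea to each link of a chain of approximations, in the manner of Dudley [17].

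The span may contain functions that are very large on small sets. We remove these sets, much as in outlier removal [18], and repeat the construction on them. This costs little, because a set of small measure has small packing numbers.

**Theorem 4.** Let $\mathcal G$ have VC dimension $V$ and packing parameters $(K,v)$, where $2\le v\le V$. There are constants $c>0$, depending only on $K$, and $C_1$, depending only on $K$ and $V$, such that if $t\le1$ and $n\ge(2/t)^{C_1}$, then

$$A_n(\mathcal G)\ge\frac{c^V\,\gamma\,t^{(v-1)/2}}{\log^{v+5}(e/t)}.$$

In particular, this holds with $v=V$ and a universal $c$ for every class of VC dimension $V\ge2$.

*Proof.* In this proof $c$ and $C$ may depend on $K$. Split the data into four blocks of size $m=\lfloor n/4\rfloor$. Let $J$ be the least integer $J\ge4$ with $J^22^{-J}\le c_0t$, where $c_0<1$ will be chosen depending only on $K$. Then

$$c_0t/2<J^22^{-J}\le c_0t,\qquad J\le C\log(e/t),\qquad2^J\le C/t^2.\tag{5}$$

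By taking $C_1$ large, we may assume that $m$ exceeds any fixed power of $2^J$ whose exponent depends only on $K$ and $V$. We refer to this by saying that $m$ is large.

*Step 1: a finite problem.* Let $\hat\mu$ be the empirical measure of the first block. Let $\mathcal G'$ be a maximal subfamily of $\mathcal G$ whose distinct members differ on sets of $\hat\mu$-measure more than $2^{-J}$. It has at most $M=(K2^J)^v$ members. To each $g\in\mathcal G$ assign a $g'\in\mathcal G'$ with $\hat\mu(g\ne g')\le2^{-J}$.

By (a), $\mathcal G'$ cuts the space into $N\le(M+1)^{2^{V+1}}$ nonempty cells. Thus $\Lambda=\log(4N)\le C^VJ$. Define a probability measure $\nu$ by giving one point of each cell the mass $(\hat p+1/N)/2$, where $\hat p$ is the relative frequency of the cell in the second block.

Call the first two blocks *good* if

$$\mu(g\ne g')\le2^{1-J}\ \text{ for all }g\in\mathcal G,\qquad\mu(S)\le2\nu(S)\ \text{ for all cells }S.$$

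By the Vapnik–Chervonenkis inequality [19], the first condition fails with probability at most $8(m+1)^{2V}\exp(-m4^{-J}/32)$. By Chebyshev's inequality, given the first block, the second fails with probability at most $N^2/m$. Since $m$ is large, the blocks are good with probability at least $1/2$.

*Step 2: bounded features.* We define unions of cells $R_0\supseteq R_1\supseteq\dots\supseteq R_J$ with $\nu(R_j)\le2^{-j}$. The set $R_0$ is the whole space. Given $R_j$ with $j<J$, put

$$d_j(f,g)=\nu(R_j\cap\{f\ne g\}).$$

Choose $\mathcal G_{jj}\subseteq\dots\subseteq\mathcal G_{jJ}\subseteq\mathcal G'$, where $\mathcal G_{jk}$ is a maximal family with mutual $d_j$-distances above $2^{-k}$. The packing condition, applied to $\nu$ conditioned on $R_j$, gives

$$|\mathcal G_{jk}|\le(K2^{k-j})^v\le2^{-j}(K2^k)^v.$$

This is trivially true as well when $R_j$ is empty.

Let the coordinates of the vector-valued function $\xi_{jk}$ form an orthonormal basis, in $L_2(\nu)$, of the span of $\{gI_{R_j}:g\in\mathcal G_{jk}\}$. Here $I_R$ is the indicator of $R$. Then $\int\|\xi_{jk}\|^2d\nu\le|\mathcal G_{jk}|$. Define

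$$D_k=2(J+1)(K2^k)^v,$$

$$R_{j+1}=\{x\in R_j:\|\xi_{jk}(x)\|^2>D_k\text{ for some }j\le k\le J\}.$$

Markov's inequality gives $\nu(R_{j+1})\le2^{-j-1}$, as required.

Set $E_j=R_j\setminus R_{j+1}$ and $\phi_{jk}=\xi_{jk}I_{E_j}$. The function $\phi_{jk}$ is constant on cells, and $\|\phi_{jk}\|^2\le D_k$ everywhere. It satisfies (3) when the blocks are good. Also $m\ge D_k\Lambda$, since $m$ is large.

*Step 3: the rule.* For $g'\in\mathcal G'$, choose $g_{jk}\in\mathcal G_{jk}$ with $d_j(g',g_{jk})\le2^{-k}$, and put $g_{j,j-1}=0$. Let

$$u_{jk}=(g_{jk}-g_{j,k-1})I_{E_j},\qquad\bar g=\sum_{j<J}g_{jJ}I_{E_j}.$$

Every $g\in\mathcal G$ then decomposes as

$$g=(g-g')+(g'-\bar g)+\sum_{j=0}^{J-1}\sum_{k=j}^Ju_{jk}.\tag{6}$$

Let $\mathcal H$ consist of all the functions $g-g'$ and the at most $M$ functions $g'-\bar g$. We have

$$\nu(g'\ne\bar g)\le J2^{-J}+\nu(R_J)\le(J+1)2^{-J}.$$

For good blocks, therefore, every $h\in\mathcal H$ has $\mu(h\ne0)\le r$, where $r=2(J+1)2^{-J}$.

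The rule picks uniformly at random one of the following options, of which there are at most $J^2$.

- Find $\hat h\in\mathcal H$ maximizing $\langle h\rangle_m$ on the third block. Use the fourth block for the rule in (4), with $h=\hat h/2$.
- For a given pair $(j,k)$, use the fourth block for the rule of lemma 2, with $\phi=\phi_{jk}$ and $D=D_k$.

Every option has nonnegative gain conditionally on the first three blocks. It therefore suffices to show that, when the first two blocks are good, some option has conditional gain at least

$$c^V\gamma\,2^{-J(v-1)/2}J^{-4}.\tag{7}$$

Indeed, multiplying (7) by $1/(2J^2)$ and using (5) gives the theorem.

*Step 4: one option succeeds.* Assume that the blocks are good, and fix $g$ with $\langle g\rangle\ge3\gamma/4$. By (6), either some $h\in\mathcal H$ has $\langle h\rangle\ge\gamma/4$, or some pair $(j,k)$ has $\langle u_{jk}\rangle\ge\gamma/(4J^2)$.

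In the first case apply (1). We have $H\le CVJ$, and $H\le rm$ since $m$ is large. The right side of (1) is thus at most

$$C\sqrt{VJ^22^{-J}/n}\le C\sqrt{c_0}\,\gamma,$$

with $C$ independent of $c_0$. Choose $c_0$ to make this at most $\gamma/32$. With probability at least $1/2$, all deviations are then at most $\gamma/16$, so that $\langle\hat h\rangle\ge\gamma/8$. By (4), the first option gains at least $c\gamma\sqrt t$. This implies (7), because $v\ge2$ and $t\ge2^{-J}$.

In the second case, $(g_{jk}-g_{j,k-1})I_{R_j}$ lies in the span used to define $\xi_{jk}$. It therefore equals $u\cdot\xi_{jk}$ for some vector $u$, and by orthonormality

$$\|u\|^2=\int_{R_j}(g_{jk}-g_{j,k-1})^2\,d\nu\le12\cdot2^{-k}.$$

For $k>j$ this is the triangle inequality for $d_j$. For $k=j$ it follows from $\nu(R_j)\le2^{-j}$.

With $b=\mathbf E\{Y\phi_{jk}(X)\}$ we have $\langle u_{jk}\rangle=u\cdot b$, and hence

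$$\|b\|\ge\frac{\gamma\,2^{k/2}}{14J^2}.$$

Since $D_k\le C^VJ2^{kv}$ and $\Lambda\le C^VJ$, lemma 2 gives a gain of at least

$$c^V\min\left\{\gamma\,2^{-k(v-1)/2}J^{-5/2},\ \ \gamma^2\sqrt m\;2^{-k(v-2)/2}J^{-5}\right\}.$$

Both terms are smallest at $k=J$, as $v\ge2$. Finally, $\gamma\sqrt m\ge c\sqrt t\ge cJ2^{-J/2}$ by (5). This proves (7). ∎

For fixed $t\le1$, the condition on $n$ holds as soon as $L$ is close enough to $1/2$. It also holds for $\gamma^{-2+a}\le n\le\gamma^{-2}$, with $a=1/(C_1+1)$, when $\gamma$ is small. In both situations $s=t$, so the exponents in theorems 1 and 4 agree.

The class in theorem 1 was built for the purpose, but linear discrimination behaves in the same way. There the exponent is set by the number of free parameters, which is $V-1$.

**Theorem 5.** Let $\mathcal G$ be the class of halfspace rules in $\mathbb R^d$, $d\ge2$, so that $t=n\gamma^2/d$. There are constants $c,C,C_1$, depending only on $d$, such that if $t\le1$ and $n\ge(2/t)^{C_1}$, then

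$$\frac{c\,\gamma\,t^{(d-1)/2}}{\log^{d+5}(e/t)}\le A_n(\mathcal G)\le C\gamma\,t^{(d-1)/2}.$$

*Proof.* The left inequality is theorem 4 with $v=d$.

For the right inequality, identify $x\in\mathbb R^d$ with the point $(x,1)/\|(x,1)\|$ of the upper half of the sphere $S^d$. Let $\mu$ be uniform on this half. Up to null sets, the halfspace rules become $g_w(x)=\operatorname{sign}(w\cdot x)$, $w\in S^d$. All functions below are odd, so their inner products may be computed with the uniform law on the whole sphere.

Let $Z_j(w,x)$ be the reproducing kernel of the spherical harmonics of degree $j$. Their space has dimension $\kappa_j\asymp j^{d-1}$, and

$$|Z_j(w,x)|\le Z_j(w,w)=\|Z_j(w,\cdot)\|_2^2=\kappa_j.$$

The multipliers of the hemispherical transform are classical (see reference 20):

$$g_w=\sum_{j\text{ odd}}\lambda_jZ_j(w,\cdot),\qquad|\lambda_j|\asymp j^{-(d+1)/2}.$$

Put $k=\lceil1/t\rceil$. From now on, sums run over the odd $j$ in $[k,2k]$. Define

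$$\psi_w=\sum\lambda_jZ_j(w,\cdot),\qquad W=\|\psi_w\|_2^2=\sum\lambda_j^2\kappa_j\asymp\frac1k,\qquad\theta_w=\frac{\gamma\,\psi_w}W.$$

We have

$$|\theta_w|\le\gamma W^{-1}\sum|\lambda_j|\kappa_j\le C\gamma k^{(d+1)/2}.$$

This is at most 1 when $C_1$ is large, because $\gamma^2=dt/n$.

Since $\psi_w$ is an orthogonal projection of $g_w$,

$$\int\theta_wg_{w'}\,d\mu=\frac\gamma W\int\psi_w\psi_{w'}\,d\mu\le\gamma,$$

with equality at $w'=w$. Thus $\theta_w$ has $L=(1-\gamma)/2$.

Apply lemma 1 with $w$ uniform on $S^d$. Here $\rho=\gamma^2W^{-2}\sum\lambda_j^2Z_j(w,w')$. Consequently $\mathbf E\rho=0$ and $n|\rho|\le n\gamma^2/W\le C$. Moreover,

$$\mathbf E\rho^2=\gamma^4W^{-4}\sum\lambda_j^4\kappa_j\le C\gamma^4k^{2-d}.$$

It follows that

$$\mathbf E\{\rho(1+\rho)^n\}=\mathbf E\{\rho((1+\rho)^n-1)\}\le Cn\,\mathbf E\rho^2\le C\gamma^2t^{d-1},$$

and lemma 1 completes the proof. ∎

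Two gaps remain. We do not know whether the logarithmic factor in theorem 4 can be removed. Also, below the range of that theorem, the exponent is determined only up to a universal factor. At $n=V+1$, for instance, theorems 1 and 2 place the worst-case gain between constant multiples of $\gamma^{2V+2}$ and $\gamma^{V+1}$, with constants depending on $V$.

## REFERENCES

1. L. Devroye and G. Lugosi, Lower bounds in pattern recognition and learning, *Pattern Recognition* **28**, 1011–1018 (1995).
2. A. Kontorovich and I. Pinelis, Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model, *Ann. Statist.* **47**, 2822–2854 (2019).
3. M. E. Mathiasen, J. Qian and N. Zhivotovskiy, An optimal agnostic PAC algorithm, arXiv:2608.06363 (2026).
4. S. A. Goldman, M. J. Kearns and R. E. Schapire, On the sample complexity of weakly learning, *Inform. Comput.* **117**, 276–287 (1995).
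5. D. P. Helmbold and M. K. Warmuth, On weak learning, *J. Comput. System Sci.* **50**, 551–573 (1995).
6. A. T. Kalai, Y. Mansour and E. Verbin, On agnostic boosting and parity learning, *Proc. 40th ACM Symp. on Theory of Computing*, 629–638 (2008).
7. N. Sauer, On the density of families of sets, *J. Combin. Theory A* **13**, 145–147 (1972).
8. P. Assouad, Densité et dimension, *Ann. Inst. Fourier* **33**, 233–282 (1983).
9. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36**, 929–965 (1989).
10. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory A* **69**, 217–232 (1995).
11. J. Matoušek, *Geometric Discrepancy*. Springer, Berlin (1999).
12. V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, *Ann. Statist.* **42**, 1564–1597 (2014).
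13. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York (2003).
14. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *Proc. 26th ACM Symp. on Theory of Computing*, 253–262 (1994).
15. S. Moran and A. Yehudayoff, Sample compression schemes for VC classes, *J. ACM* **63**, article 21 (2016).
16. R. Smolensky, Well-known bound for the VC-dimension made easy, *Comput. Complexity* **6**, 299–300 (1997).
17. R. M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* **6**, 899–929 (1978).
18. J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.* **68**, 335–373 (2004).
19. L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, theorem 12.5. Springer, New York (1996).
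20. B. Rubin, Inversion and characterization of the hemispherical transform, *J. Anal. Math.* **77**, 105–128 (1999).
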